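\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Aggregation with Rejection:\\ Optimal Regret Bounds for Unbounded Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online aggregation with adversarial, nonnegative losses that are controlled only through their tails under a prior. Alquier (2021) bounded the regret of $\phi$-divergence posteriors in this setting, and asked whether unbounded losses are compatible with the Kullback-Leibler bound of exponential weights. We strictly extend his theorem by adding a rejection step to the posterior. This gives a regret of order $\sqrt T(1+\KL)$ for sub-exponential losses, and we show that this tail condition is necessary. More generally, for a non-atomic prior and any convex tail condition, we determine the coefficient of $\sqrt T$ in the minimax quantile regret up to a universal constant. One strategy attains it for all quantiles. Under a moment of order $p\geq2$, the optimal complexity of a comparator is the norm of its density in $L^{(2p-2)/(2p-3)}$. This improves polynomially on the H\"older-conjugate norm when $p>2$, and adaptation to the comparator costs no logarithmic factor.
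\end{abstract}

\section{Introduction}

Consider the following game on a measurable space $\Theta$ with a prior $\pi$. In round $t$ the learner chooses a distribution $\hat\rho^t$ and draws its decision from it. A loss $\ell_t:\Theta\to\mathbb{R}_+$ is then revealed. The regret against a distribution $\rho$ is
\begin{equation}
\Reg_T(\rho)=\sum_{t=1}^T\E_{\theta\sim\hat\rho^t}[\ell_t(\theta)]-\sum_{t=1}^T\E_{\theta\sim\rho}[\ell_t(\theta)].
\end{equation}
For bounded losses, exponentially weighted aggregation (EWA) with a learning rate of order $T^{-1/2}$ has regret $O(\sqrt T(1+\KL(\rho\|\pi)))$.

To handle unbounded losses, Alquier~\cite{A} studied the $D_\phi$-posterior
\begin{equation}\label{eq:post}
\rho^t=\argmin_\rho\left\{\sum_{s<t}\E_{\theta\sim\rho}[\ell_s(\theta)]+\frac{D_\phi(\rho\|\pi)}{\eta_t}\right\},
\end{equation}
an instance of Follow The Regularized Leader (FTRL). His Theorem~2.1 assumes that, for some norm $N$ dominating total variation, $D_\phi$ is $\alpha$-strongly convex and the expected losses are finite and $L$-Lipschitz in $\rho$. It concludes that, for $\eta_t=\eta$, the posteriors exist and
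\begin{equation}\label{eq:alq}
\Reg_T(\rho)\leq\frac{\eta L^2T}{\alpha}+\frac{D_\phi(\rho\|\pi)}{\eta}.
\end{equation}
For the $\chi^2$ divergence, it suffices that the losses have bounded second moments under $\pi$. But $\chi^2$ can be exponentially larger than $\KL$. Remark~2.2 of~\cite{A} leaves open whether the bound of EWA can hold for unbounded losses.

We improve~\eqref{eq:alq} in three ways.
\begin{itemize}
\item Theorem~\ref{thm:general} replaces the Lipschitz and strong convexity assumptions by one weaker inequality. It contains~\eqref{eq:alq} and gives the bound of EWA for sub-exponential losses.
\item Theorem~\ref{thm:tails} gives the optimal quantile regret under a general tail condition. It follows that sub-exponential tails are also necessary for the bound of EWA.
\item Theorem~\ref{thm:Lp} shows that if the losses have norm at most $L$ in $L^p(\pi)$, $p\geq2$, one strategy achieves
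\[
\Reg_T(\rho)\leq CL\sqrt{pT}\,\left\|\frac{{\rm d}\rho}{{\rm d}\pi}\right\|_{q},\qquad q=\frac{2p-2}{2p-3},
\]
for all $T$ and $\rho$. This is optimal up to the universal constant $C$.
\end{itemize}
The upper bounds hold for every prior and every $T$. The lower bounds concern non-atomic priors and $T\to\infty$. The gains come from the nonnegativity of the losses, which is assumed in~\cite{A} but which a Lipschitz condition cannot exploit (Remark~\ref{rmk:sign}).

\subsection{Related works}

Quantile regret was introduced in~\cite{CFH}. For bounded losses, the rate $\sqrt{T(1+\KL)}$ is reached in~\cite{CV,OP}. Negrea et al.~\cite{N} obtained it on general spaces with $\phi$-divergences and proved a matching quantile lower bound. They also gave a variance-adaptive version of the $\chi^2$ bound of~\cite{A} for losses in $[0,1]$.

For losses bounded in $L^p(\pi)$, the best bound we know is of order $L\sqrt{pT}\|{\rm d}\rho/{\rm d}\pi\|_{p/(p-1)}$. It comes from $p$-norm regularization, see~\cite{G} and, on general spaces,~\cite{LN}. It requires a learning rate tuned to the comparator. The parameter-free methods of~\cite{FKMS,CO} remove this tuning at the price of logarithmic factors. The heavy-tailed expert problems of~\cite{MEH,SI} are different from ours: they have finitely many experts, and the moments refer to the randomness of each expert's loss.

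We use several known ideas. A growing regularizer produces negative terms that can absorb a stability term depending on the iterate~\cite{N,JC}. Kwon and Perchet~\cite{KP} used small-loss bounds to show that sparse losses are easier than sparse gains, which is the closest precedent for the role of the sign here. Our Lemma~\ref{lem:master} is a variant of the multi-scale algorithms of~\cite{BDHN,CLW}, written with the multiplicative factor of~\cite{CMS}. Lemmas~\ref{lem:local} and~\ref{lem:ftrl} are the usual local-norm analysis of FTRL~\cite{O,N}. The lower bounds use the classical devices of random losses~\cite{CL} and successive halving~\cite{BPS}.

\subsection{Notations}

Write $\pi[f]=\int f\,{\rm d}\pi$, and $\|f\|_p$ for the norm of $L^p(\pi)$. We identify $\rho\ll\pi$ with its density $w$, so that the prior is $w=1$. Losses are measurable and nonnegative unless stated otherwise. A strategy maps past losses to a distribution.

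The function $\phi$ is convex with $\phi(1)=0$, and $D(w)=D_\phi(\rho\|\pi)=\pi[\phi(w)]$. We take $\phi\geq0$, since subtracting a tangent at $1$ does not change $D$. For $w,w'$ of finite divergence, define the Bregman gap
\[
\Delta(w',w)=\lim_{s\downarrow0}\frac{(1-s)D(w)+sD(w')-D((1-s)w+sw')}{s}\in[0,\infty].
\]
We call $\phi$ \emph{regular} if $\phi(x)=\int_1^x\int_1^y\phi''(z)\,{\rm d}z\,{\rm d}y$ for a positive nonincreasing function $\phi''$ on $(0,\infty)$, with $\phi(0)<\infty$ and $\phi'(\infty)=\infty$. We set $\phi''(0)=\phi''(0+)$.

Given a density $w$ and $a:\Theta\to[0,1]$, \emph{playing $w$ with rejection $a$} means drawing $\theta$ from $w$ and, with probability $a(\theta)$, replacing it by a draw from $\pi$. The expected loss is then
\begin{equation}\label{eq:rej}
\pi[\ell w]-\pi[\ell aw]+\pi[aw]\,\pi[\ell].
\end{equation}

Let $\cP_n=\{w:w\leq2^n\}$. For a non-atomic prior, competing with $\cP_n$ means competing with the average over the best set of prior mass $2^{-n}$. For a class of losses $\cL$ and a set of comparators $\mathcal Q$, put
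\[
\mathcal V_T(\cL,\mathcal Q)=\inf_{\rm strategies}\ \sup_{\ell_1,\dots,\ell_T\in\cL}\ \sup_{\rho\in\mathcal Q}\Reg_T(\rho).
\]

\subsection{Outline of the paper}

Section~\ref{sec:general} extends~\eqref{eq:alq}. Section~\ref{sec:optimal} states the optimal bounds, and Section~\ref{sec:explicit} describes the strategies that reach them. The proofs are in Section~\ref{sec:proofs}.

\section{A Regret Bound for $D_\phi$-Posteriors with Rejection}\label{sec:general}

\subsection{General result}

\begin{thm}\label{thm:general}
Let $S,b\geq0$, $m>0$ and $\eta\in(0,\infty]$, with $\eta<\infty$ if $b=0$. Put $\eta_t=(\eta^{-2}+bmt)^{-1/2}$. Assume that the losses are $\pi$-integrable and that:
\begin{itemize}
\item for all $t$, all $\lambda>0$ and all $w,w'$ of finite divergence,
\begin{equation}\label{eq:H}
\pi[\ell_tw]\leq\pi[\ell_tw']+\frac{\Delta(w',w)}{\lambda}+\frac\lambda2\Bigl(S+b\,\pi[\ell_t\,\phi(w\vee1)]\Bigr);
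\end{equation}
\item if $b>0$, then $\phi$ is regular and $\pi[\ell_t]\leq m$ for all $t$; if $b=0$, the minimum in~\eqref{eq:post} is attained.
\end{itemize}
Let $w_t$ be the density of the posterior~\eqref{eq:post}, and put
\[
a_t=\frac{\eta_tb}{2}\,\frac{\phi(w_t\vee1)}{w_t\vee1}.
\]
Then $a_t\leq1/2$ almost surely, and playing $w_t$ with rejection $a_t$ gives, for all $T$ and $\rho$,
\begin{equation}\label{eq:general}
\Reg_T(\rho)\leq\frac S2\sum_{t=1}^T\eta_t+\frac{D_\phi(\rho\|\pi)}{\eta_T}.
\end{equation}
\end{thm}

The last term in~\eqref{eq:H} allows the loss to be large where the posterior is concentrated. Rejection exchanges this term for a multiple of $D(w_t)$, which the decrease of the learning rate then absorbs.

\begin{exm}
The assumptions of Theorem~2.1 in~\cite{A} imply $\Delta(w',w)\geq\alpha N(\rho-\rho')^2/2$ and $\pi[\ell_t(w-w')]\leq LN(\rho-\rho')$. So~\eqref{eq:H} holds with $b=0$ and $S=L^2/\alpha$. There is no rejection, and~\eqref{eq:general} implies~\eqref{eq:alq}.
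\end{exm}

For regular $\phi$, condition~\eqref{eq:H} can be checked pointwise with the next lemma.

\begin{lemma}\label{lem:local}
If $\phi$ is regular, $\ell\geq0$, $\lambda>0$ and $w,w'$ have finite divergence, then
\[
\pi[\ell w]\leq\pi[\ell w']+\frac{\Delta(w',w)}\lambda+\frac\lambda2\,\pi\!\left[\frac{\ell^2}{\phi''(w)}\right].
\]
\end{lemma}

\subsection{The Kullback-Leibler case}

Take $\phi(x)=x\log x-x+1$, so that $\phi''(x)=1/x$ and~\eqref{eq:post} is EWA. Assume $\pi[e^{\ell_t/K}]\leq2$, which implies $\pi[\ell_t]\leq K$. Young's inequality gives $\ell w\leq2K\phi(w\vee1)+2K(e^{\ell/(2K)}-1)$. Multiply by $\ell$ and use $z\leq e^{z/2}+1$ at $z=\ell/K$:
\[
\ell^2w\leq2K\ell\,\phi(w\vee1)+2K^2(e^{\ell/K}-1).
\]
By Lemma~\ref{lem:local}, condition~\eqref{eq:H} holds with $b=2K$ and $S=2K^2$. Taking $m=K$ and $\eta=\infty$, we obtain the following.

\begin{coro}\label{cor:KL}
Assume $\pi[e^{\ell_t/K}]\leq2$ for all $t$. Then EWA with $\eta_t=1/(K\sqrt{2t})$ and the rejection of Theorem~\ref{thm:general} satisfies, for all $T$ and $\rho$,
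\[
\Reg_T(\rho)\leq K\sqrt{2T}\,\bigl(1+\KL(\rho\|\pi)\bigr).
\]
\end{coro}

\begin{exm}
Let $\pi=\mathcal N(0,I_d)$, and suppose $0\leq\ell_t(\theta)\leq2+2\langle x_t,\theta\rangle^2$ with $\|x_t\|\leq1$. This covers the hinge and quadratic losses with labels in $[-1,1]$, as well as nonconvex losses. One can take $K=8$, because $e^{1/4}\sqrt2\leq2$. For $\rho=\mathcal N(\theta^*,I_d)$, Corollary~\ref{cor:KL} involves $\KL=\|\theta^*\|^2/2$, whereas the $\chi^2$ bound of~\cite{A} involves $e^{\|\theta^*\|^2}-1$.
\end{exm}

\section{Optimal Regret Bounds}\label{sec:optimal}

\subsection{General tail conditions}

Let $\cL$ be a class of losses such that $\pi[\ell]\leq m$ for all $\ell\in\cL$, where $m>0$. For integers $k,n\geq0$, define
\begin{equation}\label{eq:BQ}
B_k=\inf\Bigl\{x\geq m:\ \sup_{\ell\in\cL}\pi[\ell^2\one_{\ell>x}]\leq2^{-k}mx\Bigr\},\qquad Q_n=\sqrt{m\sum_{k=0}^nB_k}.
\end{equation}
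These numbers are finite if and only if $\cL$ is bounded in $L^2(\pi)$. In that case the infimum is attained, by right-continuity of $x\mapsto\pi[\ell^2\one_{\ell>x}]$, and the definition gives
\begin{equation}\label{eq:doubling}
B_k\leq B_{k+1}\leq2B_k.
\end{equation}

We call $\cL$ a \emph{tail class} if, in addition, it is convex, contains the constant $m$, and contains every loss that is stochastically dominated under $\pi$ by one of its members. Examples are the losses bounded by $m$ almost surely, and $\{\ell:\pi[\Psi(\ell)]\leq\Psi(m)\}$ for any convex, strictly increasing $\Psi$.

\begin{thm}\label{thm:tails}
\begin{enumerate}
\item[(i)] If $\cL$ is bounded in $L^2(\pi)$, there is a strategy such that, for all losses in $\cL$, all $T$, all $n\geq0$ and all $\rho\in\cP_n$,
\[
\Reg_T(\rho)\leq120\,Q_n\sqrt T.
\]
\item[(ii)] If $\pi$ is non-atomic and $\cL$ is a tail class, then for all $n\geq1$,
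\[
\liminf_{T\to\infty}\frac{\mathcal V_T(\cL,\cP_n)}{\sqrt T}\geq\frac{Q_n}{13}.
\]
\end{enumerate}
\end{thm}

For losses bounded by $m$ we have $Q_n=m\sqrt{n+1}$, the known rate. The lower bound applies even to strategies that know $n$, so adaptation to the quantile costs only a constant factor. The case $\beta=1$ of the next result answers the question of~\cite{A}.

\begin{coro}\label{cor:iff}
Let $\pi$ be non-atomic, $\cL$ a tail class and $\beta\in[1,\infty]$. The following are equivalent:
\begin{enumerate}
\item[(a)] There is a $K$ such that $\pi[\exp((\ell/K)^\beta)]\leq2$ for all $\ell\in\cL$. For $\beta=\infty$, this means $\ell\leq K$ almost surely.
\item[(b)] There are a constant $C$ and a strategy such that, for all losses in $\cL$, all $T$ and all $\rho$,
\[
\Reg_T(\rho)\leq C\sqrt T\,\bigl(1+\KL(\rho\|\pi)\bigr)^{\frac12+\frac1{2\beta}}.
\]
\end{enumerate}
The implication from (a) to (b) holds for every prior and every class.
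\end{coro}

\subsection{Moment conditions}

Under a moment assumption, we obtain a sharp bound for comparators of any shape.

\begin{thm}\label{thm:Lp}
Let $2\leq p<\infty$ and $\cL=\{\ell\geq0:\|\ell\|_p\leq L\}$. Put $r=2p-2$ and $q=r/(r-1)$.
\begin{enumerate}
\item[(i)] There is a strategy such that, for all losses in $\cL$, all $T$ and all $\rho$ with density $w$,
\[
\Reg_T(\rho)\leq500\,L\sqrt{rT}\,\|w\|_q.
\]
\item[(ii)] Let $\pi$ be non-atomic and $3\leq\|w\|_q<\infty$. Let $\mathcal Q_w$ be the set of densities with the same law as $w$ under $\pi$. For a universal constant $c>0$,
\[
\liminf_{T\to\infty}\frac{\mathcal V_T(\cL,\mathcal Q_w)}{\sqrt T}\geq c\,L\sqrt r\,\|w\|_q.
\]
\end{enumerate}
\end{thm}

For $p=2$, the assumption is exactly that of Corollary~2.4 in~\cite{A}. The bound there is linear in $\chi^2$ for any fixed learning rate. We obtain its square root.

\begin{coro}\label{cor:chi}
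If $\pi[\ell_t^2]\leq L^2$ for all $t$, one strategy satisfies $\Reg_T(\rho)\leq500L\sqrt{2T(1+\chi^2(\rho\|\pi))}$ for all $T$ and $\rho$.
\end{coro}

\begin{rmk}\label{rmk:sign}
Let $\pi$ be non-atomic. The following two facts, proved at the end of Section~\ref{sec:proofs}, show that the sign of the losses is essential.
\begin{enumerate}
\item[(a)] Take any $\phi$ and $N$ for which the assumptions behind~\eqref{eq:alq} hold for all $\ell\geq0$ with $\|\ell\|_p\leq1$, and fix $n\geq1$. For large $T$ and every $\eta$, the right-hand side of~\eqref{eq:alq} is at least $2^{n/p}\sqrt T/8$ at some $\rho\in\cP_n$. Theorem~\ref{thm:Lp} gives the order $2^{n/(2p-2)}\sqrt T$ on $\cP_n$. So for $p>2$, no choice of divergence, norm and learning rate in~\eqref{eq:alq} yields our bound.
\item[(b)] Corollary~\ref{cor:chi} is false for signed losses, whatever the constant.
\end{enumerate}
\end{rmk}

\subsection{Comparison of the bounds in the countable case}

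Let $\rho$ be the Dirac mass at a point of prior mass $\varepsilon\leq1/2$. The table gives the order of $\Reg_T(\rho)/\sqrt T$ as a function of $\varepsilon$. In the middle column, the norm and the learning rate are chosen with knowledge of $\varepsilon$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Tails under $\pi$ & $\chi^2$ bound of~\cite{A}, $\eta=T^{-1/2}$ & Tuned $p$-norm bound & This paper\\
\midrule
Second moment & $\varepsilon^{-1}$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1/2}$\\
Moment $p>2$ & $\varepsilon^{-1}$ & $\varepsilon^{-1/p}$ & $\varepsilon^{-1/(2p-2)}$\\
Sub-exponential & $\varepsilon^{-1}$ & $\log^{3/2}(1/\varepsilon)$ & $\log(1/\varepsilon)$\\
Sub-Gaussian & $\varepsilon^{-1}$ & $\log(1/\varepsilon)$ & $\log^{3/4}(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}
Our strategies need neither $\varepsilon$ nor $T$. Unlike the $\chi^2$-posterior, they do need the constants in the tail assumption. We have not optimized the numerical constants.

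\section{Explicit Strategies}\label{sec:explicit}

We describe the strategies for a known horizon $T$, after rescaling the losses so that $m=1$ in Theorem~\ref{thm:tails} and $L=1$ in Theorem~\ref{thm:Lp}. Both mix finitely many posteriors~\eqref{eq:post}, each restricted to a convex set $\cK$ and run with a constant learning rate $\eta$.

\subsection{Mixing across scales}

Let $I$ be a finite set of nonnegative integers indexing base strategies, and let $\hat y_{t,i}\geq0$ be the expected loss of strategy $i$ in round $t$. For $\tau>0$, define
\begin{equation}\label{eq:master}
\gamma_i=\frac{i+1}{2^i\tau},\qquad\omega_{1,i}=\frac{4^{-i}}{\sum_{j\in I}4^{-j}},\qquad\omega_{t+1,i}=\omega_{t,i}(1-\gamma_i\hat y_{t,i})e^{\gamma_i\lambda_t},
\end{equation}
where $\lambda_t$ makes the weights sum to one. We play the mixture of the base strategies with weights $\omega_t$. If $I$ is empty, we play $\pi$.

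\begin{lemma}\label{lem:master}
If $\gamma_i\hat y_{t,i}\leq1/2$ for all $t$ and $i$, then for all $i\in I$,
\[
\sum_{t=1}^T\sum_{j\in I}\omega_{t,j}\hat y_{t,j}\leq\sum_{t=1}^T(\hat y_{t,i}+\gamma_i\hat y_{t,i}^2)+4\tau2^i.
\]
\end{lemma}

\subsection{Base strategies for Theorem~\ref{thm:tails}}\label{sec:base1}

Take $\tau=\sqrt T$. Give each $n$ with $Q_n\leq\sqrt T/8$ the index $i=\lfloor\log_2Q_n\rfloor$, and keep the largest such $n$ for each index. There are finitely many, since $Q_n^2\geq n+1$.

For a retained $n$, let $J_0=[0,1]$, $J_k=(2^{k-1},2^k]$ for $k\geq1$, and $j(k)=\lceil(k+n)/2\rceil$. Define $\phi$ by
\begin{equation}\label{eq:phitails}
\phi''=2^{-k}B_{j(k)}\quad\text{on }J_k,\qquad0\leq k\leq n,
\end{equation}
and $\phi''=2^{-n}B_n$ beyond $2^n$. By~\eqref{eq:doubling}, $\phi$ is regular. Use $\cK=\cP_n$ and $\eta=Q_n/\sqrt T$, without rejection.

\subsection{Base strategies for Theorem~\ref{thm:Lp}}\label{sec:base2}

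Take $\delta=\frac14\sqrt{r/T}$, $\tau=4r/\delta$ and $I=\{i\geq0:2^i\delta\leq1/8\}$. For $i\in I$, put $A=2^i$ and use
\[
\phi(x)=\frac{x^q-1-q(x-1)}{q(q-1)A^q},\qquad\cK=\{w:\|w\|_q\leq A\},\qquad\eta=\frac\delta A.
\]
Play the posterior $w_t$ with rejection $a_t=\delta\bigl(A+(w_t/A)^{q-1}\bigr)$. The proof shows that $a_t\leq3/8$.

\section{Proofs}\label{sec:proofs}

Throughout, $\Lambda(w)=\sum_{t=1}^T\pi[\ell_tw]$ and $F_t(w)=\sum_{s<t}\pi[\ell_sw]+D(w)/\eta_t$.

For regular $\phi$, all the posteriors above exist and are unique. Indeed, $F_t$ is strictly convex, and lower semicontinuous on $L^1(\pi)$ by Fatou's lemma. Its sublevel sets are uniformly integrable because $\phi$ is superlinear, so they are weakly compact. The sets $\cK$ of Section~\ref{sec:explicit} are closed and convex.

\subsection{Preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By monotone convergence, $\Delta(w',w)$ is the integral of the pointwise Bregman gap of $\phi$. This gap is nonnegative. Where $w'<w$ it is at least $\phi''(w)(w-w')^2/2$, because $\phi''$ is nonincreasing, and there
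\[
\ell w\leq\ell w'+\frac{\phi''(w)(w-w')^2}{2\lambda}+\frac{\lambda\ell^2}{2\phi''(w)}.
\]
Elsewhere $\ell w\leq\ell w'$. Integrating gives the result.
\end{proof}

\begin{lemma}\label{lem:ftrl}
Let $\cK$ be a convex set of densities of finite divergence containing $1$. Let the losses be $\pi$-integrable, and let $w_t$ minimize $F_t$ on $\cK$. Suppose that there are finite numbers $H_t$ such that $\pi[\ell_tw_t]\leq\pi[\ell_tw']+\Delta(w',w_t)/\eta_t+\eta_tH_t/2$ for all $w'\in\cK$. Then, for $w\in\cK$,
\[
\sum_{t=1}^T\pi[\ell_tw_t]+\sum_{t=2}^T\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)D(w_t)\leq\Lambda(w)+\frac{D(w)}{\eta_T}+\frac12\sum_{t=1}^T\eta_tH_t.
\]
\end{lemma}

\begin{proof}
We have $F_t(w_t)\leq F_t(1)<\infty$. Letting $s\downarrow0$ in $F_t(w_t)\leq F_t((1-s)w_t+sw')$ gives $F_t(w')\geq F_t(w_t)+\Delta(w',w_t)/\eta_t$. Hence
\[
F_t(w_t)+\pi[\ell_tw_t]\leq F_t(w')+\pi[\ell_tw']+\eta_tH_t/2.
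\]
For $t<T$ take $w'=w_{t+1}$, for which $F_t(w')+\pi[\ell_tw']=F_{t+1}(w_{t+1})-(\eta_{t+1}^{-1}-\eta_t^{-1})D(w_{t+1})$. For $t=T$ take $w'=w$. Sum over $t$ and use $F_1(w_1)=0$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $\phi$ be regular and $f\geq0$ integrable. Suppose that $w$ minimizes $\pi[fw]+D(w)$, either over all densities or over a sublevel set of $D$. Then $\phi'(w)\leq\pi[f]$ almost surely. In particular, $w$ is bounded.
\end{lemma}

\begin{proof}
Otherwise there is an $M>1$ such that $\phi'(M)>\pi[f]$ and $G=\{w\geq M\}$ has positive mass. Let $v=1-\one_G/\pi(G)$. For small $s>0$, $w+sv$ is a density bounded away from zero. Since $\phi'$ is concave, $\phi'(w+sv)$ is integrable, with mean at most $\phi'(1)=0$. By convexity of $\phi$, for small $s$,
\[
D(w+sv)-D(w)\leq s\,\pi[v\,\phi'(w+sv)]\leq-s\,\phi'\bigl(M-s/\pi(G)\bigr)<-s\,\pi[f].
\]
So $w+sv$ is feasible. Since $\pi[fv]\leq\pi[f]$, it has a strictly smaller objective, a contradiction.
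\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Let $\Phi_t=\sum_j\omega_{t,j}/\gamma_j$. By~\eqref{eq:master} and $e^{-x}\geq1-x$,
\[
\Phi_t-\sum_j\omega_{t,j}\hat y_{t,j}=\sum_j\frac{\omega_{t+1,j}e^{-\gamma_j\lambda_t}}{\gamma_j}\geq\Phi_{t+1}-\lambda_t.
\]
The total loss is therefore at most $\Phi_1+\sum_t\lambda_t$. Next, $\omega_{T+1,i}\leq1$ and $-\log(1-x)\leq x+x^2$ on $[0,1/2]$, so
\[
\sum_t\lambda_t\leq\frac{\log(1/\omega_{1,i})}{\gamma_i}+\sum_t(\hat y_{t,i}+\gamma_i\hat y_{t,i}^2).
\]
We have $\log(1/\omega_{1,i})\leq i\log4+\log(4/3)\leq2(i+1)$, so the first term is at most $2\tau2^i$. With $i_0=\min I$, we also have $\Phi_1\leq\tau4^{i_0}\sum_{j\geq i_0}2^{-j}\leq2\tau2^i$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $b=0$, apply Lemma~\ref{lem:ftrl} with $H_t=S$. Let $b>0$. By Lemma~\ref{lem:sup}, $w_t$ is bounded and $\phi'(w_t)\leq\eta_tmt$. Since $\phi(x)\leq x\phi'(x)$ for $x\geq1$, we get $a_t\leq\eta_t^2bmt/2\leq1/2$.

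We have $a_tw_t=\eta_tb\,\phi(w_t\vee1)/2$. By~\eqref{eq:rej}, the loss in round $t$ is at most
\[
\pi[\ell_tw_t]-\frac{\eta_tb}2\pi[\ell_t\phi(w_t\vee1)]+\frac{\eta_tbm}2D(w_t).
\]
Moreover $D(w_1)=0$ and, for $t\geq2$,
\[
\frac1{\eta_t}-\frac1{\eta_{t-1}}=\frac{bm}{\eta_t^{-1}+\eta_{t-1}^{-1}}\geq\frac{\eta_tbm}2.
\]
Sum over $t$ and apply Lemma~\ref{lem:ftrl} with $H_t=S+b\,\pi[\ell_t\phi(w_t\vee1)]$.
\end{proof}

In the next two proofs we treat a known horizon, and obtain the constants $34$ and $144$. To remove the knowledge of $T$, restart on blocks of lengths $1,2,4,\dots$. The bound for an incomplete block follows by padding it with zero losses. This multiplies the constants by at most $\sqrt2/(\sqrt2-1)<3.42$, which gives the stated values.

\begin{proof}[Proof of Theorem~\ref{thm:tails}(i)]
Fix a base strategy of Subsection~\ref{sec:base1}, with parameters $n$ and $i$. Write $Q=Q_n$ and $y_t=\pi[\ell_tw_t]$. Note that $\eta\leq1/8$.

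\emph{Step 1: regret of the base strategy.} We have $\phi\leq B_{j(0)}/2$ on $[0,1]$. On $[1,2^n]$, we have $\phi(x)\leq x\phi'(2^n)=\frac x2\sum_{k=1}^nB_{j(k)}$. The map $j$ sends $\{0,\dots,n\}$ to itself and is at most two-to-one. Hence $D(w)\leq\frac12\sum_{k=0}^nB_{j(k)}\leq Q^2$ on $\cP_n$.

For $w\in\cP_n$ and $\ell\in\cL$, split the event $\{w\in J_k\}$ according to whether $\ell\leq B_{j(k)}$. By~\eqref{eq:BQ} and~\eqref{eq:phitails},
\[
\pi\!\left[\frac{\ell^2}{\phi''(w)}\right]\leq\sum_{k=0}^n\Bigl(2^k\pi[\ell\one_{w\in J_k}]+2^{k-j(k)}\Bigr)\leq2\pi[\ell w]+4.
\]
Here we used $2^k\leq2w+1$ on $\{w\in J_k\}$, $\pi[\ell]\leq1$ and $\sum_{u\geq0}2^{-\lceil u/2\rceil}=3$. Lemmas~\ref{lem:local} and~\ref{lem:ftrl} now give, for $w\in\cP_n$,
\begin{equation}\label{eq:base1}
\sum_ty_t\leq\Lambda(w)+3Q\sqrt T+\eta\sum_ty_t.
\end{equation}
Taking $w=1$ shows that $\sum_ty_t\leq\frac87\cdot\frac{11}8T\leq2T$.

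\emph{Step 2: range of its losses.} If $i\leq n$, put $k=n-i$. Then $\pi[\ell_t\one_{\ell_t>B_k}]\leq2^{-k}$ by~\eqref{eq:BQ}, and $(i+1)B_k\leq Q^2$ by monotonicity. Therefore
\[
y_t\leq B_k+2^{n-k}\leq\frac{Q^2}{i+1}+Q.
\]
If $i>n$, then $y_t\leq2^n\leq Q$. Since $i+1\leq2^i\leq Q$, both cases give $y_t\leq2Q^2/(i+1)$. As $Q<2^{i+1}$, it follows that $\gamma_iy_t\leq4\eta\leq1/2$.

\emph{Step 3: mixing.} By Step 2 and~\eqref{eq:base1},
\[
\sum_t(y_t+\gamma_iy_t^2)\leq\Lambda(w)+3Q\sqrt T+5\eta\sum_ty_t\leq\Lambda(w)+13Q\sqrt T.
\]
By Lemma~\ref{lem:master}, the mixture has regret at most $17Q_n\sqrt T$ on $\cP_n$ for every retained $n$.

Now let $n$ be arbitrary. If $Q_n\leq\sqrt T/8$, there is a retained $n'\geq n$ with $Q_{n'}<2Q_n$, so the regret on $\cP_n$ is at most $34Q_n\sqrt T$. Otherwise, bound the regret by the total loss of the learner. Comparison with $w=1$ shows that this loss is at most $T+17T/8\leq25Q_n\sqrt T$, which also holds when $I$ is empty.
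\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}(i)]
Fix a base strategy of Subsection~\ref{sec:base2}. Put $\nu=2/r\in(0,1]$. Omitting the index $t$, write
\[
z=w_t/A,\qquad y=\pi[\ell w_t],\qquad Y=\pi[\ell z^q],
\]
and let $\hat y$ be the loss after rejection. We have $\pi[z^q]\leq1$ and $\pi[\ell]\leq1$. The set $\cK$ is a sublevel set of $D$, on which $D\leq1/(q-1)\leq r$.

\emph{Step 1: the rejection step.} Lemma~\ref{lem:sup} gives $\phi'(w_t)\leq\eta T$, hence $z^{q-1}\leq1+(q-1)\delta T$. Since $\delta^2T=r/16$ and $(q-1)r=q\leq2$,
\begin{equation}\label{eq:zsup}
\delta z^{q-1}\leq\delta+q/16\leq1/4.
\end{equation}
So $a_t\leq3/8$. Also $a_tw_t=\delta A(w_t+z^q)$, and~\eqref{eq:rej} gives
\begin{equation}\label{eq:yhat}
\hat y\leq y-\delta A(y+Y)+2\delta A\leq y+1.
\end{equation}

\emph{Step 2: regret before rejection.} The exponents satisfy $q(1-\nu)=2-q$ and $1-\nu+p\nu=2$. Thus $\ell^2z^{2-q}=(\ell z^q)^{1-\nu}(\ell^p)^\nu$, and H\"older's inequality gives
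\begin{equation}\label{eq:holder}
\pi[\ell^2/\phi''(w_t)]=A^2\pi[\ell^2z^{2-q}]\leq A^2Y^{1-\nu}\leq A^2(1+Y).
\end{equation}
By Lemmas~\ref{lem:local} and~\ref{lem:ftrl}, for $w\in\cK$,
\begin{equation}\label{eq:base2}
\sum_ty_t\leq\Lambda(w)+\frac{rA}\delta+\frac{\delta A}2\sum_t(1+Y_t).
\end{equation}

\emph{Step 3: range of the losses.} We have $A^\nu=2^{2i/r}\geq1+i/r\geq(i+1)/r$, so
\begin{equation}\label{eq:gamma}
\gamma_i\leq\delta A^{\nu-1}/4.
\end{equation}
Let $p'=p/(p-1)\geq q$. By~\eqref{eq:zsup}, $\|z\|_\infty\leq\delta^{-(r-1)}$. Using $(r-1)(1-q/p')=1-2/p$, then $\delta\leq1/A$ and $2/p\geq\nu$, we get
\[
y\leq A\|z\|_{p'}\leq A\|z\|_\infty^{1-q/p'}\leq A\delta^{2/p-1}\leq A^{1-\nu}/\delta.
\]
With~\eqref{eq:yhat} and~\eqref{eq:gamma}, this gives $\gamma_i\hat y\leq1/4+\delta/4\leq1/2$.

\emph{Step 4: the quadratic term.} By Cauchy-Schwarz and~\eqref{eq:holder},
\[
y^2\leq A^2\pi[\ell^2z^{2-q}]\,\pi[z^q]\leq A^2Y^{1-\nu}.
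\]
If $Y\geq A$, then $y^2\leq A^{2-\nu}Y$. If $Y<A$, then $y\leq A^{(3-\nu)/2}\leq A^{2-\nu}$. In both cases $y^2\leq A^{2-\nu}(y+Y)$. Hence, by~\eqref{eq:yhat} and~\eqref{eq:gamma},
\[
\gamma_i\hat y^2\leq2\gamma_i(y^2+1)\leq\frac{\delta A}2(y+Y+1),
\qquad\text{and so}\qquad
\hat y+\gamma_i\hat y^2\leq y-\frac{\delta A}2Y+\frac52\delta A.
\]

\emph{Step 5: mixing.} Sum the last inequality and use~\eqref{eq:base2}. The terms $Y_t$ cancel:
\[
\sum_t(\hat y_t+\gamma_i\hat y_t^2)\leq\Lambda(w)+\frac{rA}\delta+3\delta AT\leq\Lambda(w)+\frac{2rA}\delta.
\]
By Lemma~\ref{lem:master}, the mixture has regret at most $18rA/\delta=72A\sqrt{rT}$ on $\{\|w\|_q\leq A\}$.

If $\|w\|_q\leq1/(16\delta)$, there is an $i\in I$ with $\|w\|_q\leq2^i<2\|w\|_q$, and the regret is at most $144\sqrt{rT}\|w\|_q$. Otherwise $T<4\sqrt{rT}\|w\|_q$. The total loss is at most $T+72\sqrt{rT}$, by taking $i=0$, or directly if $I$ is empty. The same bound follows.
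\end{proof}

\subsection{Lower bounds}

Here $\pi$ is non-atomic, so $(\Theta,\pi)$ carries independent variables $U_0,U_1,\dots$, uniform on $[0,1)$.

\begin{lemma}\label{lem:transfer}
Let $f_t:[0,1)^{t+1}\to\mathbb R_+$ be measurable, with $\int_0^1f_t(u_0,\dots,u_{t-1},u)\,{\rm d}u=\mu$ for all $t$ and all $u_0,\dots,u_{t-1}$. For any strategy, there are independent uniform variables $V_0,\dots,V_T$ on $(\Theta,\pi)$ such that the strategy has total loss at least $\mu T$ on the losses $\ell_t=f_t(V_0,\dots,V_t)$.
\end{lemma}

\begin{proof}
Take $V_0=U_0$ and $V_t=U_t+\xi_t$ modulo $1$, with constants $\xi_t$ chosen in turn. Once $\xi_1,\dots,\xi_{t-1}$ are fixed, so is $\hat\rho^t$. By Fubini's theorem, the average of $\E_{\hat\rho^t}[\ell_t]$ over $\xi_t\in[0,1)$ is $\mu$. Choose a $\xi_t$ for which it is at least $\mu$. Constant shifts preserve the joint law.
\end{proof}

It therefore suffices to build, from independent uniform variables, losses $X_t$ with conditional mean $\mu$ and a density $W$. Every strategy then has regret at least $\E[W\sum_t(\mu-X_t)]$ on some copy of $(X_1,\dots,X_T,W)$. All auxiliary randomness, including tie-breaking, is extracted from $V_0$.

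Let $\Sigma_T$ be a sum of $T$ bounded i.i.d.\ variables with mean $\mu$ and variance $v$. Let $G$ be an event of probability $s$ on which $\Sigma_T$ takes its lowest values. The central limit theorem and uniform integrability give convergence of the normalized quantile functions in $L^1$. Hence
\begin{equation}\label{eq:clt}
0\leq T^{-1/2}\,\E[\mu T-\Sigma_T\mid G]\longrightarrow g(s)\sqrt v,
\end{equation}
where $g(s)$ is the mean of a standard Gaussian variable conditioned on its upper tail of probability $s$. We have $g(1/2)>0.79$, and $g(s)\geq c_0\sqrt{\log(1/s)}$ for $s\leq1/2$, with $c_0>0$ universal.

\begin{proof}[Proof of Theorem~\ref{thm:tails}(ii)]
Take $m=1$, and suppose first that the $B_k$ are finite. We construct a bounded variable $Z_k\geq0$ with mean $1/2$, variance at least $B_k/32$, and the following property: if $E$ is an independent event of probability $2^{-k}$, then $Z_k\one_E+\frac12\one_{E^c}\in\cL$.

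If $B_k\leq8$, a fair Bernoulli variable works, since $\cL$ contains all losses with values in $[0,1]$. Otherwise let $x=B_k/2$. By~\eqref{eq:BQ}, there are $\ell\in\cL$ and $M<\infty$ with $\pi[\ell^2\one_{x<\ell\leq M}]>2^{-k}x$. Multiply $\ell\one_{x<\ell\leq M}$ by an independent Bernoulli variable so that its second moment equals $2^{-k}x$. The resulting law is dominated by that of $\ell$. Its mean and its mass outside $0$ are both at most $2^{-k}$. It is therefore the law of $Z'\one_E$, for a bounded $Z'\geq0$ independent of $E$ with $\E Z'\leq1$ and $\E Z'^2=x$. Put $Z_k=(Z'+1-\E Z')/2$. Its variance is at least $(x-1)/4\geq B_k/32$, and by convexity
\[
Z_k\one_E+\tfrac12\one_{E^c}=\tfrac12Z'\one_E+\tfrac12\bigl(1-(\E Z')\one_E\bigr)\in\cL.
\]

Use consecutive phases $k=0,\dots,n-1$ of lengths $T_k=\lfloor TB_k/Q_{n-1}^2\rfloor$, and the constant loss $1/2$ in the remaining rounds. In phase $k$, draw independent copies $Z_{k,t}$ of $Z_k$. Let $G_k$ be an event of probability $1/2$ on which their sum is lowest, with ties broken independently. Let $E_k=G_0\cap\dots\cap G_{k-1}$, which has probability $2^{-k}$. In phase $k$, set $X_t=Z_{k,t}$ on $E_k$ and $X_t=1/2$ elsewhere. These losses are in $\cL$ and have conditional mean $1/2$.

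Take $W=2^n\one_{E_n}$. By independence of the phases and~\eqref{eq:clt},
\[
\liminf_T\frac{\E[W\sum_t(1/2-X_t)]}{\sqrt T}\geq0.79\sum_{k=0}^{n-1}\sqrt{\frac{B_k}{Q_{n-1}^2}\cdot\frac{B_k}{32}}=\frac{0.79\,Q_{n-1}}{\sqrt{32}}\geq\frac{Q_n}{13},
\]
because $Q_n^2\leq3Q_{n-1}^2$ by~\eqref{eq:doubling}. If the $B_k$ are infinite, use only phase $0$, with $x$ arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}(ii)]
Take $L=1$ and $s=2^{-r}\leq1/4$. Let $w^*$ be the decreasing rearrangement of $w$ on $(0,1)$. Let $W_1$ and $W_0$ be its values at independent uniform points of $(0,s)$ and $(s,1)$. Then $W_0\leq W_1$, $W_0\leq1/s$ and $\E W_0\leq1$. Hence $\|W_0\|_q\leq s^{-1/r}=2$. Since $\|w\|_q\leq s^{1/q}\|W_1\|_q+\|W_0\|_q$, we obtain
\begin{equation}\label{eq:top}
s\|W_1\|_q\geq(\|w\|_q-2)/2.
\end{equation}

Put $\sigma=(W_1/\|W_1\|_q)^{q-1}$, so that $\E\sigma^r=1$ and $\E[\sigma W_1]=\|W_1\|_q$. Given $W_1$, let the $X_t$ be independent, equal to $(1+\sigma^2)/2$ with probability $1/(1+\sigma^2)$ and to $0$ otherwise. Their conditional mean is $1/2$ and their conditional variance is $\sigma^2/4$. Since $\|\sigma^2\|_{p-1}=1$, Minkowski's inequality gives
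\[
\E X_t^p=2^{-p}\,\E(1+\sigma^2)^{p-1}\leq1.
\]

Let $R=\sum_t(1/2-X_t)$. Given $W_1$, let $G$ be an event of conditional probability $s$ on which $R$ is largest. Take all these variables independent of $W_0$. Then $G$ is independent of $(W_0,W_1)$, so $W=W_1\one_G+W_0\one_{G^c}$ has the law of $w$. Since $\E R=0$,
\[
\E[WR]=\E\bigl[(W_1-\E W_0)R\one_G\bigr].
\]
The factor $W_1-\E W_0$ is nonnegative. Apply~\eqref{eq:clt} conditionally on $W_1$, then Fatou's lemma, $\E\sigma\leq1$ and~\eqref{eq:top}:
\[
\liminf_T\frac{\E[WR]}{\sqrt T}\geq\frac{s\,g(s)}2\bigl(\|W_1\|_q-1\bigr)\geq\frac{g(s)}4\Bigl(\|w\|_q-\frac52\Bigr)\geq\frac{g(s)}{24}\|w\|_q.
\]
Finally, $g(s)\geq c_0\sqrt{r\log2}$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Put $\kappa=1/2+1/(2\beta)\leq1$. Assume (a). For finite $\beta$, the Cauchy-Schwarz and Markov inequalities give $\pi[\ell^2\one_{\ell>x}]=O(e^{-(x/K)^\beta/2})$ uniformly on $\cL$. Thus $B_k=O((k+1)^{1/\beta})$ and $Q_n=O((n+1)^\kappa)$. For $\beta=\infty$ these estimates are immediate.

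For a density $w$, let $h(x)=\pi(w>x)$. This is a probability density on $(0,\infty)$, and $\rho=\int\pi(\cdot\mid w>x)\,h(x)\,{\rm d}x$. Each component lies in $\cP_n$ with $n=\lceil\log_2(1/h(x))\rceil$. The regret is affine in $\rho$, so Theorem~\ref{thm:tails}(i) and Jensen's inequality give
\[
\Reg_T(\rho)\leq C'\sqrt T\Bigl(1+\int h\log(1/h)\Bigr)^\kappa.
\]
Gibbs' inequality, with the reference density $(1+x)^{-2}$, gives
\[
\int h\log(1/h)\leq2\int h(x)\log(1+x)\,{\rm d}x\leq2\pi[w\log(1+w)]\leq2\bigl(1+\KL(\rho\|\pi)\bigr).
\]
This proves (b).

Assume (b). On $\cP_n$ we have $\KL\leq n\log2$, so Theorem~\ref{thm:tails}(ii) gives $Q_n=O(n^\kappa)$. Since $mnB_n\leq Q_{2n}^2$, we get $B_n\leq C''n^{1/\beta}$ for $n\geq1$. By~\eqref{eq:BQ}, every $\ell\in\cL$ satisfies $\pi(\ell>B_n)\leq2^{-n}m/B_n\leq2^{-n}$. Hence $\pi(\ell>C''n^{1/\beta})\leq2^{-n}$ for all $n\geq1$, which implies (a).
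\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rmk:sign}]
(a) Let $E$ have mass $2^{1-n}$ and let $M=2^{(n-1)/p}$. Take $X_t=M+M\epsilon_t\one_E$, where the $\epsilon_t$ are fair signs, independent of each other and of $E$. Up to a constant, $X_t$ is the difference of two nonnegative functions of norm at most $1$ in $L^p$. So it satisfies the Lipschitz assumption with constant $2L$, and the regret is at most four times the right-hand side of~\eqref{eq:alq}. By Lemma~\ref{lem:transfer} and~\eqref{eq:clt}, for large $T$ every strategy can be forced to have regret at least $0.79M\sqrt T$ against the better half of $E$. Finally, $0.79M/4\geq2^{n/p}/8$.

(b) Let $E$ have mass $\varepsilon\leq1/2$, and let $\ell_t=\epsilon_t\varepsilon^{-1/2}\one_E$, where the random signs $\epsilon_t$ are now constant on $\Theta$. The expected loss of any strategy is zero. A regret bound $C\sqrt{T(1+\chi^2)}$, applied to $\pi(\cdot\mid E^c)$ and $\pi(\cdot\mid E)$, would imply
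\[
0\leq\E\min\Bigl\{C\sqrt{2T},\ \varepsilon^{-1/2}\Bigl(\sum_t\epsilon_t+C\sqrt T\Bigr)\Bigr\}.
\]
Letting $T\to\infty$ gives $\E(\zeta-C)_+\leq C\sqrt{2\varepsilon}$ for a standard Gaussian $\zeta$. This fails for small $\varepsilon$.
\end{proof}

\end{document}
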